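# A Quadratic Programming Based Detector with Maximum-Likelihood Error Probability on Every Well-Conditioned MIMO Channel

Claude

*Autonomous unpublished manuscript*

**Abstract.** Maximum-likelihood (ML) detection for multiple-input multiple-output (MIMO) channels is NP-hard, so one asks when an efficient method still finds the transmitted signals. Zhao, Li, Chen, and Liu gave such a guarantee for a quadratic programming (QP) based algorithm. It requires the Gram matrix of the channel to dominate half of its diagonal, and the noise to satisfy two worst-case bounds. We replace the first requirement by an arbitrary fixed bound on a restricted condition number and, for Gaussian noise, remove the second. Our algorithm alternates local search with $O(\log n)$ convex QPs, where $n$ is the number of inputs. For every such channel, every PSK order, and every noise level, its block error probability is at most $1+O(1/\log n)$ times that of the ML detector. The channel need not be random, sparse, or incoherent. The recent polynomial-time recovery theorem at the ML threshold for square Gaussian channels with binary inputs follows as a special case, and extends to all PSK orders and to a range of underdetermined systems.

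## 1. Introduction

Consider the MIMO channel
$$r=Hx^*+v,\tag{1.1}$$
where $H\in\mathbb C^{m\times n}$ is known and $v$ has independent $\mathcal{CN}(0,\sigma^2)$ entries. The entries of $x^*$ lie in the $M$-phase-shift keying (PSK) alphabet $\mathcal X=\{z\in\mathbb C: z^M=1\}$, $M\ge2$. The ML detector solves
$$\min_{x\in\mathcal X^n}\ F(x)\triangleq\|Hx-r\|^2.\tag{P}$$
For fixed $H$ and $x^*$, let $P_{\rm ML}$ be the probability that $x^*$ is not the unique solution of (P). Put $Q=H^\dagger H=(q_{jl})$ and $w=H^\dagger v$.

Guarantees for efficient detectors fall into two groups. The first treats a fixed channel. Lu, Liu, Zhang, and Zhang [14] proved that an enhanced semidefinite relaxation is tight if
$$\lambda_{\min}(Q)\sin(\pi/M)>\|w\|_\infty.\tag{1.2}$$
Jiang, Liu, Bao, and Jiang [11] later characterized the tightness of its complex version. Zhao, Li, Chen, and Liu [20] avoided matrix variables by applying a projected Newton quadratic penalty method, PN-QP, to a nonconvex QP. Their main theorem states that PN-QP converges to the transmitted signals if both (1.2) and
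$$\sqrt2\,\lambda_{\min}(\overline Q)\sin(\pi/M)>\|w\|_\infty,\qquad \overline Q=Q-\tfrac12\operatorname{Diag}(q_{11},\dots,q_{nn}),\tag{1.3}$$
hold. These conditions are much stronger than what ML detection needs. For i.i.d. Gaussian $H$ with $m/n\to\alpha$, positivity of $\overline Q$ requires $\alpha\ge6+4\sqrt2\approx11.66$. At $\alpha=2$, condition (1.2) alone costs about 21 dB.

The second group uses the randomness of an i.i.d. channel. It includes the analyses of message passing [10] and of the box relaxation [9]. The closest result is due to Papailiopoulos [17]. For square real Gaussian channels with binary inputs, he proved that rounded linear MMSE followed by single-bit descent recovers $x^*$ with probability tending to one whenever the signal-to-noise ratio (SNR) is at least $2\log n$. This is the first-order ML threshold, whereas the box relaxation needs $4\log n$. We know of no earlier polynomial-time guarantee of ML performance for arbitrary channels of bounded condition number.

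**Contributions.** We give a QP based algorithm, LS-QP, whose output $\hat x$ satisfies
$$\mathbb P(\hat x\ne x^*)\le\Big(1+\frac{C}{\log n}\Big)P_{\rm ML}\tag{1.4}$$
for all large $n$ and all $m$, $M$, and $\sigma$ (Theorem 4.7). The probability is over the noise alone, and $C$ depends only on a bound for a restricted condition number. The cost is polynomial in $m$, $n$, $M$, and the SNR.

- The bound holds for **every** $H$ of bounded condition number and every $x^*$. This includes well-conditioned correlated arrays and intersymbol interference channels, where the most likely errors may involve several symbols.
- It is multiplicative, so it remains informative when $P_{\rm ML}$ is very small.
- It holds with high probability for Gaussian channels with $m\ge\alpha n$, for any fixed $\alpha>3/4$, even if $M$ grows with $n$. This contains the recovery threshold of [17], though not its $O(n^3)$ operation count.

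LS-QP also returns $x^*$ whenever (1.2) holds, so it keeps the guarantee of [20] without (1.3). For PN-QP itself, we show that (1.2) can be dropped and that $\sqrt2$ in (1.3) can be replaced by the optimal constant $2$.

The key observation is that the error vector of a spurious local minimizer has a very short description. The noise is therefore negligible on its support, and a convex QP can correct most of it.

Several ingredients are borrowed. Multi-symbol local search appears in [15], and sparse recovery of detection errors from the residual in [3]. A rough estimate followed by local descent is the scheme of [17]. Searching small connected sets in a graph of strong correlations is the idea of graphlet screening [12], which was developed for variable selection with sparse Gram matrices. The proofs use Maurey's sampling argument [18] and Nazarov's argument for Gaussian surface area [16].

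Section 2 discusses QP relaxations and the channel assumption. Section 3 presents the algorithm, and Section 4 proves (1.4). Section 5 treats Gaussian channels, and Section 6 concludes.

We write $\langle a,b\rangle=\operatorname{Re}(a^\dagger b)$ and $[n]=\{1,\dots,n\}$. The norm $\|\cdot\|$ is Euclidean for vectors and spectral for matrices, and $\|u\|_0$ counts nonzero entries. The vector $u_J$ agrees with $u$ on $J$ and vanishes elsewhere. The map $\Pi$ rounds each entry to a nearest symbol, so that $|\Pi(z)_j-x^*_j|\le2|z_j-x_j^*|$. Finally, $\mathcal P=(\operatorname{conv}\mathcal X)^n$, $d=2\sin(\pi/M)$, $\overline\Phi$ is the standard normal tail, and
$$\Delta(x)\triangleq F(x)-F(x^*)=\|He\|^2-2\langle w,e\rangle,\qquad e=x-x^*.$$

## 2. Relaxations for MIMO Detection

### 2.1. Stationary points of QP relaxations

For $\gamma\in\mathbb R^n_+$, consider
$$\min_{x\in\mathcal P}\ f_\gamma(x)\triangleq F(x)+\sum_j\gamma_j(1-|x_j|^2).\tag{2.1}$$
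Penalties of this kind are well known; see [13]. The choice $\gamma_j=\lambda_{\min}(Q)$ is the classical eigenvalue shift [7] and makes (2.1) convex. The choice $\gamma_j=q_{jj}$ gives, up to a constant, the relaxation (RSQP) of [20]. Its variable $t$ lists weights expressing each $x_j$ as a convex combination of symbols.

**Proposition 2.1.** *Let $\ell=\min\{\lambda_{\min}(2Q-\operatorname{Diag}\gamma),\ \min_j\gamma_j\}$. If $\ell\sin(\pi/M)>\|w\|_\infty$, then $\langle\nabla f_\gamma(x),x-x^*\rangle>0$ for all $x\in\mathcal P\setminus\{x^*\}$. Thus $x^*$ is the only stationary point of (2.1) and the unique solution of (P).*

*Proof.* Let $e=x-x^*$. Since $2\langle x_j,e_j\rangle=|e_j|^2+|x_j|^2-1$,
$$\begin{aligned}\langle\nabla f_\gamma(x),e\rangle&=e^\dagger(2Q-\operatorname{Diag}\gamma)e+\sum_j\gamma_j(1-|x_j|^2)-2\langle w,e\rangle\\&\ge\sum_j\big[\ell(|e_j|^2+1-|x_j|^2)-2\langle w_j,e_j\rangle\big].\end{aligned}$$
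The $j$th bracket is affine in $x_j$ and vanishes at $x_j^*$. At any other symbol it is at least $|e_j|(\ell d-2|w_j|)>0$. It is therefore positive on $\operatorname{conv}\mathcal X\setminus\{x_j^*\}$. The last claim follows because $f_\gamma=F$ on $\mathcal X^n$. ∎

By [20, Section 4.1], the accumulation points of the bounded PN-QP sequence are stationary for (RSQP), provided its tolerances tend to zero and its penalty parameters to infinity. Under this convention we obtain the following.

**Corollary 2.2.** *If $2\lambda_{\min}(\overline Q)\sin(\pi/M)>\|w\|_\infty$, then PN-QP converges to the weight vector $t^*$ of $x^*$.*

*Proof.* For $\gamma_j=q_{jj}$ we have $\ell=2\lambda_{\min}(\overline Q)$. The map $t\mapsto x$ is linear, and $t^*$ is the only feasible preimage of $x^*$. Hence $t^*-t$ is a descent direction at every other feasible $t$. ∎

The constant $2$ is optimal. If $H=I$ and $r$ is the midpoint of $x^*$ and a nearest point of $\mathcal X^n$, then equality holds and (P) has two solutions. The argument also excludes fractional stationary points, which the proof in [20, Section 4.3] does not address.

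### 2.2. Regular channels

**Definition 2.3.** Let $0<\lambda\le1$. The pair $(H,x^*)$ is *$\lambda$-regular* if $H\neq0$ and
$$\|Hu\|^2\ge\lambda\|H\|^2\|u\|^2\quad\text{whenever } u\in\mathcal P-x^*\ \text{ or }\ \|u\|_0\le\lambda n.$$

If $Q$ has condition number at most $\kappa$, then $(H,x^*)$ is $(1/\kappa)$-regular for every $x^*$. Section 5 gives examples with singular $Q$.

**Remark 2.4.** Local search alone can fail on regular channels, even without noise. Take $M=2$, $v=0$, $T\subset[n]$, and $Q=I-\frac{3}{4|T|}x_T^*(x_T^*)^\dagger$, which has condition number $4$. Start from $x^*-2x^*_T$. Changing any $s$ symbols raises $F$ by at least $2s-3s^2/|T|$, which is positive for $0<s<2|T|/3$.

## 3. Algorithm for Problem (P)

In Sections 3 and 4 we divide $H$ by $\|H\|$, the alphabet and $x^*$ by $d$, and $r,v$ by $d\|H\|$. We keep the same letters. In terms of the original data, put
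$$\beta=\max\{2,\ 2d^2\|H\|^2/\sigma^2\}.$$
After scaling, $\|H\|=1$. The real coordinates of $v$ have variance at least $1/\beta$, with equality if $\beta>2$. Distinct symbols are at distance at least one, so
$$\|e\|_0\le\|e\|_1\le\|e\|^2\qquad\text{for }e\in\mathcal E\triangleq\mathcal X^n-x^*.\tag{3.1}$$
The algorithm uses $\beta$ and one small parameter $\mu>0$. Set
$$L=\lceil\mu^{-3}\rceil,\qquad\varepsilon=\beta^{-3},\qquad\theta=\beta^{-6}.$$

### 3.1. Local search

Let $N_j=\{l:|q_{jl}|>\theta\}$. Define a graph on $[n]$ by joining $j\ne l$ when $N_j\cap N_l\neq\emptyset$. The rows of $Q$ have norm at most one, so $|N_j|\le\theta^{-2}$ and all degrees are at most $\beta^{24}$. A *component* of $J\subset[n]$ is a connected component of the subgraph induced by $J$.

A *move* at $x\in\mathcal X^n$ is a vector $h\ne0$ such that $x+h\in\mathcal X^n$, $\|h\|^2\le L$, and the support of $h$ lies in a connected set of at most $L$ vertices. We call $x$ *stable* if $F(x+h)\ge F(x)-\varepsilon$ for every move $h$.

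The procedure $\mathrm{LS}(x)$ repeatedly applies any move that lowers $F$ by more than $\varepsilon$. It stops at a stable point or after $\lceil n/\varepsilon\rceil$ moves.

### 3.2. Selective rounding

To leave a stable point we use the lasso, which is a convex QP after splitting variables by sign:
$$\min_{u\in\mathbb C^n}\ \tfrac12\|Hu-y\|^2+\mu\big(\|\operatorname{Re}u\|_1+\|\operatorname{Im}u\|_1\big).\tag{3.2}$$
Let $R$ be obtained from $Q$ by setting all entries of modulus greater than $\theta$ to zero.

**Algorithm 1** (selective rounding $\mathrm{SR}(x)$).

1. Compute a solution $u$ of (3.2) with $y=r-Hx$.
2. Call a component $S$ of $\operatorname{supp}u$ *isolated* if $|S|\le L$, $\|u_S\|^2\le L/4$, and $\|(Ru)_S\|_\infty\le\lambda/8$.
3. Return $x'$, where $x'_j=\Pi(x+u)_j$ on the nonisolated components and $x_j'=x_j$ elsewhere.

**Algorithm 2** (LS-QP).

1. Compute a minimizer $\bar x$ of the convex function $F(x)-\lambda_{\min}(Q)\|x\|^2$ over $\mathcal P$. Set $x^0=\mathrm{LS}(\Pi(\bar x))$.
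2. For $i=1,\dots,\lceil\log_2n\rceil$, set $x^i=\mathrm{LS}(\mathrm{SR}(x^{i-1}))$.
3. Return an iterate $\hat x$ with the least value of $F$.

For fixed $\mu$ there are at most $n\beta^{O(1)}$ moves at any point. Each is evaluated in constant time from $Q$ and $H^\dagger(r-Hx)$. Thus, given $Q$, its extreme eigenvalues, and $H^\dagger r$, LS-QP solves $\lceil\log_2n\rceil+1$ convex QPs and performs $O((n^2\beta^{O(1)}+nM)\log n)$ further arithmetic operations. Inexact QP solutions are treated in Remark 4.8.

## 4. Exact Detection of LS-QP

In the lemmas of this section $(H,x^*)$ is $\lambda$-regular. The constants $a,C,C_1$ depend only on $\lambda$, and not on $\mu$. The value of $C$ may change from line to line. We take $\mu$ small in terms of $\lambda$, and then $n$ large in terms of $\lambda$ and $\mu$.

Projecting $r$ onto the range of $H$ changes all objectives only by constants. We may therefore assume $m\le n$.

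### 4.1. Properties of the ML error probability

**Lemma 4.1.** *There is $a\in(0,1]$ such that $P_{\rm ML}\ge1-n^{-a}$ whenever $\beta\le a\log n$.*

*Proof.* Choose unit vectors $h^j\in\mathcal E$ supported on $\{j\}$. Let $X_j=\langle Hh^j,z\rangle$, where $z$ is $v$ rescaled to have standard normal real coordinates. Then $\mathbb EX_j^2\le1$, and $\mathbb E(X_j-X_l)^2\ge2\lambda$ for $j\ne l$. Sudakov's inequality [19] gives $\mathbb E\max_jX_j\ge c_0\sqrt{\lambda\log n}$ with an absolute constant $c_0\in(0,1]$.

If $x^*$ solves (P), then $\max_jX_j\le\sqrt\beta/2$. For $a=c_0^2\lambda/8$, Gaussian concentration bounds the probability of this event by $n^{-a}$. ∎

**In Lemmas 4.2–4.6 we assume $\beta\ge a\log n$.** In particular, $\beta$ is large in terms of $\lambda$ and $\mu$.

Let $\mathcal M_\tau$ be the event that $2\langle w,h\rangle\le\tau\|Hh\|^2$ for every move $h$ at $x^*$. Put $p(\tau)=1-\mathbb P(\mathcal M_\tau)$ and $\mathcal M=\mathcal M_{1-\beta^{-2}}$. The next lemma shows that asking for this small margin costs almost nothing.

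**Lemma 4.2.** *We have $\exp(-\beta/2)\le p(1)\le P_{\rm ML}$ and $\mathbb P(\mathcal M^c)\le\exp(L/\beta)\,p(1)$.*

*Proof.* Outside $\mathcal M_1$ some move lowers $F$, so $p(1)\le P_{\rm ML}$. A single move of norm one gives $p(1)\ge\overline\Phi(\sqrt\beta/2)\ge\exp(-\beta/2)$.

For the last claim we follow Nazarov [16]; see also [2]. In terms of the standard Gaussian vector $z=\sqrt\beta v$, the event $\mathcal M_\tau$ is $\{z\in\tau V\}$. Here $V$ is a polyhedron with an irredundant description $\langle a_i,z\rangle\le b_i$, where $\|a_i\|=1$ and $0<b_i\le b\triangleq\sqrt{\beta L}/2$.

Let $A_i(\tau)$ be the integral of the Gaussian density over the $i$th facet of $\tau V$. Integration over the cones spanned by the facets gives $p(\tau)=\sum_i\int_\tau^\infty b_iA_i(s)\,ds$.

The sets $\{y+ta_i: y\text{ in facet }i,\ t>0\}$ lie outside $\tau V$. They are disjoint, because $y$ is the projection of $y+ta_i$ onto $\tau V$. For $0<\tau\le1$ we get, almost everywhere,
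$$p(\tau)\ge\sum_iA_i(\tau)\int_0^\infty\exp(-bt-t^2/2)\,dt\ge\frac{\sum_iA_i(\tau)}{1+b}\ge\frac{-p'(\tau)}{b(1+b)}.$$
Since $b(1+b)\le\beta L$, integrating $-p'/p$ over $[1-\beta^{-2},1]$ proves the claim. ∎

### 4.2. Weak interference and noise

Regularity gives $q_{jj}\ge\lambda>\theta$, so $j\in N_j$. Hence $R_{jl}=q_{jl}$ whenever $j,l$ are distinct and nonadjacent. Consequently, if $S$ is a component of $\operatorname{supp}u$, then
$$|(Q(u-u_S))_j|\le|(Ru)_j|+\theta\|u_S\|_1\qquad(j\in S).\tag{4.1}$$
The Hermitian matrix $Q-R$ has absolute row sums at most $1/\theta$, so $\|R\|\le2/\theta$. Also $|((Q-R)u)_j|\le\|u_{N_j}\|$, and nonadjacent vertices have disjoint sets $N_j$. Thus
$$\|(Ru)_I\|\le2\|u\|\qquad\text{for every independent set }I.\tag{4.2}$$

For $e\in\mathcal E$, define
$$B(e)=\{j:|(Re)_j|>\varepsilon\}.$$
These are the positions at which many weak couplings add up. There can be $\exp(\Omega(k\log n))$ errors with $\|e\|^2\le k$, but their sets $B(e)$ fit into far fewer small sets.

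**Lemma 4.3.** *For each integer $k\ge0$ there is a family $\mathcal F_k$ of at most $\exp(k)$ subsets of $[n]$, each of size at most $k\beta^{23}$, with the following property. If $e\in\mathcal E$ and $\|e\|^2\le k$, then $B(e)$ is contained in a member of $\mathcal F_k$.*

*Proof.* If $k\le\beta^3$, then $B(e)=\emptyset$ by (3.1). Otherwise put $N=\lceil2k/\beta^3\rceil\le3k/\beta^3$ and $s=2k/N\le\beta^3$.

We use Maurey's sampling. By (3.1), there is a random vector $Y$ with mean $e/(2k)$ whose values are zero or a coordinate vector multiplied by $\pm1$ or $\pm\mathrm i$. With independent copies of $Y$, set $\tilde e=s(Y_1+\dots+Y_N)$. Then
$$\mathbb E\tilde e=e,\qquad \mathbb E\|\tilde e\|^2\le k+s^2N\le3k\beta^3.$$

Fix $j\in B(e)$. For a suitable unit complex number $\phi$, the variable $X=\operatorname{Re}(\phi(R\tilde e)_j)$ has mean $b>\varepsilon$. It is a sum of independent variables bounded by $s\theta\le\varepsilon$. Writing $V=\operatorname{Var}X$, we have $\mathbb E(X-b)^4\le3V^2+4\varepsilon^2V$. Therefore
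$$\mathbb EX^4\le8(b^4+3V^2+4b^2V)\le24(\mathbb EX^2)^2.$$
The Paley–Zygmund inequality for $X^2$ now gives $\mathbb P(|X|>\varepsilon/2)\ge\frac{9}{16\cdot24}>\frac1{50}$.

Let $K(\tilde e)=\{l:|(R\tilde e)_l|>\varepsilon/2\}$ if $\|\tilde e\|^2\le300k\beta^3$, and let $K(\tilde e)=\emptyset$ otherwise. By Markov's inequality, each $j\in B(e)$ lies in $K(\tilde e)$ with probability at least $1/100$. Since $\|R\|\le2/\theta$, we have $|K(\tilde e)|\le4800k\beta^{21}$.

The union of $N'=\lceil100\log(2n)\rceil$ independent copies of $K(\tilde e)$ contains $B(e)$ with probability at least $1/2$. Let $\mathcal F_k$ consist of all unions obtainable from $NN'$ sample values. This family does not depend on $e$. Since $\log n\le\beta/a$, it has at most $(4n+1)^{NN'}\le\exp(k)$ members, each of size at most $4800N'k\beta^{21}\le k\beta^{23}$. ∎

We next record some properties of (3.2). For a solution $u$, put $g=H^\dagger(y-Hu)$. The optimality conditions, together with $\|g\|\le\|y-Hu\|\le\|y\|$, give
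$$\|g\|_\infty\le\sqrt2\mu,\qquad |g_j|\ge\mu\ \text{ if }u_j\ne0,\qquad\|u\|_0\le\|y\|^2/\mu^2.\tag{4.3}$$
If $(u',g')$ corresponds to $y'$, monotonicity of the subdifferential gives
$$\langle u_j-u_j',g_j-g_j'\rangle\ge0\qquad\text{for all }j.\tag{4.4}$$
Summing yields $\|H(u-u')\|^2\le\langle H(u-u'),y-y'\rangle$. Hence both $\|H(u-u')\|$ and $\|g-g'\|$ are at most $\|y-y'\|$.

On the ball $\mathcal B=\{y:\|y\|^2\le4(1+n/\beta)\}$, all solutions have $o(n)$ nonzero entries. By regularity, $u$ is unique there, and $u$ and $g$ are odd $\lambda^{-1/2}$-Lipschitz functions of $y$.

An odd Lipschitz map on a symmetric subset of a Euclidean space has an odd extension with the same constant: apply Kirszbraun's theorem and take the odd part. Let $u^\circ$ and $g^\circ$ be such extensions of $u$ and $g$, evaluated at $v$.

Finally, let $\nu_e(J)$ be the number of components of $J$ that do not meet $B(e)$.

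**Lemma 4.4.** *There is an event $\mathcal G$ of probability at least $1-5\exp(-\beta)$ on which $v\in\mathcal B$, $\|Ru^\circ\|_\infty\le\lambda/32$, and*
$$\|\zeta_J\|^2\le C_1\Big(1+\nu_e(J)+\frac{\|e\|^2+|J|}{\sqrt\beta}\Big)\tag{4.5}$$
*simultaneously for all $\zeta\in\{w,u^\circ,g^\circ\}$, $e\in\mathcal E$, and $J\subset[n]$.*

*Proof.* If $\zeta$ is an odd $\ell$-Lipschitz function of $v$, Gaussian concentration gives $\mathbb E\exp\langle y,\zeta\rangle\le\exp(\ell^2\|y\|^2/(2\beta))$ for all $y$. The tail bound of [8] for quadratic forms of such vectors implies that, for weights $p_l\ge0$ and $t>0$,
$$\mathbb P\Big(\sum_lp_l|\zeta_l|^2>\frac{4\ell^2}\beta\Big(\sum_lp_l+t\max_lp_l\Big)\Big)\le\exp(-t).\tag{4.6}$$
Taking $\zeta=v$ shows that $\mathbb P(v\notin\mathcal B)\le\exp(-\beta)$.

*Proof of (4.5).* Fix integers $k,c\ge0$ and $s\ge1$. We count the sets $J$ of size $s$ such that $\nu_e(J)=c$ for some $e\in\mathcal E$ with $\lceil\|e\|^2\rceil=k$. We use the bound $\sum_{i\le s}\binom Ni\le b^s\exp(N/b)$, valid for $b\ge1$. Such a set is determined by the following data.

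- A set $K\in\mathcal F_k$ containing $B(e)$. There are at most $\exp(k)$ choices.
- A root in $K$ for each component meeting $B(e)$. There are at most $\beta^{23s}\exp(k)$ choices.
- A root for each other component. There are at most $n^c$ choices.
- The record of a breadth-first search of $J$ from these roots. This is a binary string of length $s\lfloor\beta^{24}\rfloor$ marking newly discovered neighbors, with at most $s$ ones. There are at most $\beta^{24s}\exp(s)$ choices.

For each such $J$, apply (4.6) with the indicator weights of $J$ and
$$t=\beta+1+c(1+\log n)+3k+s(2+47\log\beta).$$
The failure probabilities, summed over $J,k,c,s$, total at most $\exp(-\beta)$ for each $\zeta$. Since $\log n\le\beta/a$, the resulting bound $4(s+t)/(\lambda\beta)$ implies (4.5).

*The bound on $Ru^\circ$.* Let $\mathcal B'$ be the symmetric set of $v\in\mathcal B$ such that
$$\sum_l|R_{jl}|^2|g^\circ_l|^2\le\frac8{\lambda\beta}\qquad\text{for all }j.$$
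By (4.6) with $t=\theta^{-2}$, we have $\mathbb P(v\in\mathcal B\setminus\mathcal B')\le n\exp(-\beta^{12})$.

For $v\in\mathcal B'$, (4.3) shows that each row of $R$ has squared norm at most $8/(\lambda\mu^2\beta)$ on the support of $u^\circ$. Given two points of $\mathcal B'$, apply the Cauchy–Schwarz inequality on the union of the two supports. This shows that $v\mapsto(Ru^\circ)_j$ is Lipschitz on $\mathcal B'$ with constant $4/(\lambda\mu\sqrt\beta)$.

Take an odd extension of this restriction and apply (4.6) with $t=\beta^{3/2}$. For large $n$,
$$\mathbb P\big(v\in\mathcal B',\ \|Ru^\circ\|_\infty>\lambda/32\big)\le n\exp(-\beta^{3/2}).$$
The last two failure probabilities sum to at most $\exp(-\beta)$. ∎

### 4.3. Properties of stable points

In the next two lemmas, $\mathcal G\cap\mathcal M$ holds and $x\ne x^*$ is stable. We write $e=x-x^*$, $k=\|e\|^2$, and $T=\operatorname{supp}e$.

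**Lemma 4.5.** *We have $k>L$, $\nu_e(T)\le k/L$, and $\Delta(x)\ge\lambda k/2$.*

*Proof.* Suppose a component $S$ of $T$ misses $B(e)$ and has $\|e_S\|^2\le L$. Then $e_S$ is a move at $x^*$ and $-e_S$ is a move at $x$. By $\mathcal M$, (3.1), and (4.1),
$$\begin{aligned}F(x)-F(x-e_S)&=\|He_S\|^2-2\langle w,e_S\rangle+2\langle e_S,Q(e-e_S)\rangle\\&\ge(\lambda\beta^{-2}-2\varepsilon-2\theta L)\|e_S\|^2>\varepsilon.\end{aligned}$$
This contradicts stability. Thus every component missing $B(e)$ has $\|e_S\|^2>L$, which gives $\nu_e(T)\le k/L$.

If such a component exists, then $k>L$. Otherwise $B(e)\ne\emptyset$, and $k>\varepsilon/\theta>L$.

Now (4.5) gives $\|w_T\|^2\le3C_1k/L\le\lambda^2k/16$. Therefore $\Delta(x)\ge\lambda k-2\|w_T\|\sqrt k\ge\lambda k/2$. ∎

**Lemma 4.6.** *Fix a constant $C_0$ depending only on $\lambda$. If $k\le C_0(1+n/\beta)$, then $x'=\mathrm{SR}(x)$ satisfies $\|x'-x^*\|^2\le C\mu^2k$.*

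*Proof.* Let $u,g$ correspond to $y=r-Hx=v-He$ in (3.2). Put
$$W=\operatorname{supp}u,\qquad\rho=e+u,\qquad\xi=\rho-u^\circ.$$

*Step 1: comparison with the pure-noise solution.* We have $g=g^\circ-Q\xi$. By (4.3), the vectors $u,u^\circ,e$ all have $o(n)$ nonzero entries, so regularity applies to $\xi$. Using (4.4) off $T$ and (4.3) on $T$, we obtain
$$\lambda\|\xi\|^2\le\langle\xi,g^\circ-g\rangle\le2\sqrt2\,\mu\|\xi_T\|_1.$$
Since $|T|\le k$,
$$\|\xi\|\le3\mu\sqrt k/\lambda.\tag{4.7}$$

*Step 2: the error after rounding.* Let $J$ be the union of $T$ and all components of $W$ that meet $T$ or are nonisolated. We claim that
$$\|x'-x^*\|\le(4/\lambda)\|\rho_J\|.\tag{4.8}$$
The new error vanishes off $J$ and equals $\rho$ on $T\setminus W$. On a nonisolated component, its $j$th entry has modulus at most $2|\rho_j|$. It remains to consider an isolated component $S$ with $e_S\ne0$, where the new error is $e_S$.

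If $\|e_S\|^2>L$, then $\|u_S\|\le\|e_S\|/2$, and so $\|e_S\|\le2\|\rho_S\|$. Otherwise $-e_S$ is a move at $x$. We have
$$H^\dagger(r-Hx)=g+Q(u-u_S)+Q\rho_S-Qe_S.$$
Stability, (4.1), and (4.3) therefore give
$$\begin{aligned}-\varepsilon&\le\|He_S\|^2+2\langle e_S,H^\dagger(r-Hx)\rangle\\&\le-\lambda\|e_S\|^2+2(\sqrt2\mu+\lambda/8+\theta L)\|e_S\|_1+2\|e_S\|\|\rho_S\|.\end{aligned}$$
As $1\le\|e_S\|_1\le\|e_S\|^2$, it follows that $(\lambda/2)\|e_S\|\le2\|\rho_S\|$. This proves (4.8).

*Step 3: counting components of $J$.* Consider the components $S$ of $J$ that miss $B(e)$. At most $\nu_e(T)\le k/L$ of them meet $T$. Each of the others is a nonisolated component of $W$ on which $e$ vanishes, so it falls into one of three cases.

(a) $|S|>L$. There are at most $|J|/L$ such components.

(b) $|S|\le L$ and $\|u_S\|^2>L/4$. Applying (4.5) with the zero error vector gives $\|u^\circ_S\|^2\le3C_1\le L/16$. Thus $\|\xi_S\|\ge\sqrt L/4\ge1$. There are at most $\|\xi\|^2$ such components.

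(c) Some $j\in S$ has $|(Ru)_j|>\lambda/8$. Since $j\notin B(e)$,
$$|(R\xi)_j|\ge\lambda/8-\varepsilon-\lambda/32\ge\lambda/16.$$
Choosing one such $j$ from each component gives an independent set. By (4.2), there are at most $1024\|\xi\|^2/\lambda^2$ such components.

With (4.7), these bounds give $\nu_e(J)\le C\mu^2k+\mu^3|J|$. Since $1\le k/L\le\mu^3k$ and $\beta^{-1/2}\le\mu^3$, (4.5) yields
$$\max\{\|u^\circ_J\|^2,\|g^\circ_J\|^2\}\le C\mu^2k+2C_1\mu^3|J|.\tag{4.9}$$

*Step 4: the size of $J$.* We have $J\setminus T\subset W$. By (4.3), (4.7), and (4.9),
$$\mu^2(|J|-k)\le\|g_J\|^2\le2\|g_J^\circ\|^2+2\|\xi\|^2\le C\mu^2k+4C_1\mu^3|J|.$$
For $\mu\le1/(8C_1)$ this gives $|J|\le Ck$. Then (4.9) gives $\|u_J^\circ\|^2\le C\mu^2k$. The lemma follows from (4.7), (4.8), and $\rho=u^\circ+\xi$. ∎

### 4.4. The exact detection theorem

**Theorem 4.7.** *For every $\lambda\in(0,1]$ there are $\mu>0$, $n_0$, and $C$, depending only on $\lambda$, such that the output $\hat x$ of LS-QP has the following properties.*

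*(i) For arbitrary $H$, $x^*$, and $v$ whose unscaled values satisfy (1.2), $\hat x=x^*$.*

*(ii) If $n\ge n_0$ and $(H,x^*)$ is $\lambda$-regular, then for all $m$, $M\ge2$, and $\sigma>0$,*
$$\mathbb P(\hat x\ne x^*)\le\Big(1+\frac C{\log n}\Big)P_{\rm ML}.$$

*Proof.* (i) Apply Proposition 2.1 with $\gamma_j=\lambda_{\min}(Q)$. It shows that $\bar x=x^*$ and that $x^*$ is the unique solution of (P). Hence $\hat x=x^0=x^*$.

(ii) If $\beta\le a\log n$, the claim follows from Lemma 4.1. Otherwise, we show that $\hat x=x^*$ on $\mathcal G\cap\mathcal M$. Every solution of (P) is stable, so on this event Lemma 4.5 shows that $x^*$ is the unique solution. It suffices to prove that some iterate equals $x^*$.

Since $\|\bar x\|\le\|x^*\|$, optimality of $\bar x$ gives $\Delta(\bar x)\le0$. Regularity then gives $\|\bar x-x^*\|\le2\|v\|/\lambda$. Thus
$$\Delta(\Pi(\bar x))\le\Delta_0\triangleq24\|v\|^2/\lambda^2\le C(1+n/\beta)=o(n).$$
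We have $\Delta\ge-\|v\|^2$ everywhere. A local search started at a point with $\Delta\le\Delta_0$ therefore reaches a stable point before its move limit. In particular, $x^0$ is stable.

Suppose that $x^i\ne x^*$ is stable and $\Delta(x^i)\le\Delta_0$. By Lemma 4.5, $k=\|x^i-x^*\|^2\le2\Delta(x^i)/\lambda$, so Lemma 4.6 applies to $x'=\mathrm{SR}(x^i)$. Inequality (4.5) for singletons gives $\|w\|_\infty^2\le3C_1$. By (3.1),
$$\Delta(x')\le(1+2\|w\|_\infty)\|x'-x^*\|^2\le C\mu^2k\le\tfrac12\Delta(x^i),$$
provided $\mu$ is small enough in terms of $\lambda$. Hence $x^{i+1}$ is stable and $\Delta(x^{i+1})\le\Delta(x^i)/2$.

If no iterate equaled $x^*$, the last one would have $\Delta\le\Delta_0/n<1$. But Lemma 4.5 gives $\Delta>\lambda L/2\ge1$ at that iterate, a contradiction.

Finally, Lemmas 4.2 and 4.4 give
$$\max\{\mathbb P(\hat x\ne x^*),P_{\rm ML}\}\le\mathbb P(\mathcal M^c)+\mathbb P(\mathcal G^c)\le\big(\exp(L/\beta)+5\exp(-\beta/2)\big)\,p(1).\tag{4.10}$$
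Now $L$ is fixed by $\lambda$, $p(1)\le P_{\rm ML}$, and $\beta\ge a\log n$. This proves (ii). ∎

**Remark 4.8** (inexact solutions). Part (ii) does not require exact QP solutions. For the initial QP, an objective gap of $1$ still gives $\Delta(\Pi(\bar x))\le C(1+n/\beta)$. Projected gradient descent reaches this gap in $O(nM^2)$ iterations.

In Algorithm 1, we may replace $u$ by any $\tilde u$ with $\operatorname{supp}\tilde u\subset\operatorname{supp}u$ and $\|\tilde u-u\|\le\mu$. This adds $\mu$ to (4.7) and to the term $\sqrt2\mu$ in Step 2. In Step 4 we keep the exact $g$.

To find $\tilde u$, let $u'$ have objective gap $\eta$, and put $S=\{j:|g_j|\ge\mu/2\}$. In the setting of Lemma 4.6, $|S|=o(n)$. The optimality conditions give
$$\tfrac12\|H(u'-u)\|^2+\tfrac\mu2\|(u'-u)_{S^c}\|_1\le\eta.$$
By regularity, a gap $\eta=c/n$ with small $c=c(\lambda)$ ensures $\|u'-u\|\le\delta\triangleq\mu/(2\sqrt n)$. Deleting the entries of $u'$ of modulus at most $\delta$ then gives a suitable $\tilde u$. Since $\|u\|^2=o(n)$, proximal gradient descent from zero reaches this gap in $O(n^2)$ iterations.

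Part (ii) also permits a zero eigenvalue shift, and scaling by any number in $[\|H\|,2\|H\|]$ with $\lambda/4$ in place of $\lambda$. It is therefore achieved with a number of real arithmetic operations polynomial in $m,n,M$, and $\beta$.

**Remark 4.9.** With a zero shift, the proof of (ii) uses only that the alphabet is finite and that each symbol has a neighbor at the minimum distance $d$. It therefore also covers square QAM of any order.

## 5. Results on Gaussian Channels

We return to the unscaled model. Fix $\alpha>3/4$ and let $m\ge\alpha n$. Suppose either that $H$ has i.i.d. $\mathcal{CN}(0,1)$ entries and $M=M(n)\ge2$ is arbitrary, or that $H$ has i.i.d. $\mathcal N(0,1)$ entries and $M=2$. In both cases $H$ is independent of $v$.

**Proposition 5.1.** *There is $\lambda=\lambda(\alpha)>0$ such that $(H,x^*)$ is $\lambda$-regular with probability $1-o(1)$, uniformly in $m$, $M$, and $x^*$.*

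The proof is in Appendix A. Thus (1.4) holds for all but a vanishing fraction of these channels, and we also obtain an explicit threshold.

**Corollary 5.2.** *If $m\sin^2(\pi/M)\ge\sigma^2\log n$, then LS-QP returns $x^*$ with probability $1-o(1)$.*

*Proof.* By Theorem 4.7, it suffices to show that $P_{\rm ML}=o(1)$ with high probability over $H$. For a regular pair, the set of noise vectors on which ML detection succeeds is convex and contains zero. Hence $P_{\rm ML}$ is nondecreasing in $\sigma$, and we may assume equality in the hypothesis.

With probability $1-o(1)$, the pair is regular, $\|H\|^2\le Cm$, and all entries of $Q/m-I$ are $O(\sqrt{\log n/n})$. Then $\log n\le\beta\le C\log n$, and the graph of Section 3.1 has no edges. Every move thus changes one symbol. The nearest-point region of a PSK symbol is determined by its at most two nearest neighbors, so
$$p(1)\le2\sum_j\overline\Phi\Big(\frac{\sqrt{2q_{jj}}\,\sin(\pi/M)}\sigma\Big)\le2n\,\overline\Phi\big(\sqrt{2\log n-o(1)}\big)=O\big((\log n)^{-1/2}\big).$$
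Now apply (4.10). ∎

For real $H$, $M=2$, and $m=n$, the SNR of the real model is $2n/\sigma^2$. The hypothesis then reads $\mathrm{SNR}\ge2\log n$, as in [17]. A real observation is put in the form (1.1) by appending independent imaginary noise.

## 6. Conclusions

Local search and logarithmically many convex QPs attain the ML block error probability, up to a factor $1+O(1/\log n)$, on every channel of bounded restricted condition number. Neither the half-diagonal condition of [20] nor the i.i.d. model of [17] is needed. The result is asymptotic: the constants and the exponent of $\beta$ in the cost depend on $\lambda$ and have not been optimized, and we report no numerical experiments. For the unmodified PN-QP method, we prove only Corollary 2.2.

## Appendix A. Proof of Proposition 5.1

Constants here depend only on $\alpha$. We use three standard facts about real or complex Gaussian matrices, each valid with probability $1-o(1)$ [1, 4, 19].

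- A $p\times s$ matrix has norm $O(\sqrt p+\sqrt s)$.
- If $s/p$ is bounded above by a constant less than one, its least singular value is at least $c\sqrt p$.
- For small $c>0$, $\|Hu\|^2\ge m\|u\|^2/2$ for all $u$ with $\|u\|_0\le cn$.

It remains to treat $u\in\mathcal P-x^*$. Since $H\operatorname{Diag}(x^*)$ has the same law as $H$, we may take $x^*=(1,\dots,1)$. Then $\operatorname{Re}u\le0$ entrywise.

We may assume $\alpha<1$. Fix $\delta\in(1-\alpha,1/4)$ and put $s=\lceil\delta n\rceil$. Let $V$ be the span of the eigenvectors of $Q$ for its $s$ smallest eigenvalues. By interlacing with the first $n-s$ columns of $H$,
$$\|Hu\|\ge c\sqrt m\,\operatorname{dist}(u,V)\qquad\text{for all }u.\tag{A.1}$$

By unitary invariance, $V$ has the law of the range of an $n\times s$ complex Gaussian matrix $G$. We can write $\sqrt2\operatorname{Re}(Gz)=G'z'$, where $G'$ is an $n\times2s$ standard real Gaussian matrix and $\|z'\|=\|z\|$. Gordon's inequality [5, 6] states that, for a compact set $Y$ of real unit vectors and a standard Gaussian vector $\eta$,
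$$\mathbb E\min_{\|z'\|=1}\max_{y\in Y}y^\top G'z'\ge\mathbb E\max_{y\in Y}y^\top\eta-\sqrt{2s}.$$
Take $Y$ to be the nonnegative unit vectors. The right side is then $(1-o(1))\sqrt{n/2}-\sqrt{2s}\ge c\sqrt n$.

Gaussian concentration and $\|G\|=O(\sqrt n)$ now show that, with probability $1-o(1)$, every $y\in V$ satisfies $\|(\operatorname{Re}y)_+\|\ge c\|y\|$. Let $y$ be the projection of $u$ onto $V$. Since $\operatorname{Re}u\le0$,
$$c\|y\|\le\|(\operatorname{Re}y)_+\|\le\|u-y\|.$$
Hence $\operatorname{dist}(u,V)\ge c\|u\|/(1+c)$, and (A.1) completes the complex case. In the real case, $u$ and $V$ are real, and the same proof applies with $G'=G$ and $s$ in place of $2s$. ∎
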